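\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fbin}{F_\mathrm{bin}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ave}{\mathrm{ave}}

\title{Simplifying the Power Analysis of Randomization Tests\\ Based on Distances between Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power of a randomization test depends on the set of assignments over which it is run.
Under interference the analyst has to choose this set, so a formula for the power is useful.
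An earlier study obtained an exact formula for normal outcomes and assignments with a common non-negative correlation.
Its proof computes the covariance matrix of the test statistics and realizes it by a common-factor model.
In this paper, we give a shorter proof that replaces both steps by counting the units on which two assignments differ.
The count shows that the test behaves as if the treated groups were disjoint, and for disjoint groups the formula is immediate.
The proof uses no lemma and also covers negative correlations.
As a separate result, we show that the same formula bounds the power from both sides when the correlations are unequal.
\end{abstract}

\section{Introduction}
A randomization test compares the statistic of the realized treatment assignment with those of the assignments that could have been drawn \citep{Fisher}.
When units interfere with each other, this comparison is usually possible only within a subset of units and assignments \citep{Aronow, Athey, Basse}.
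The biclique test of \citet{Puelz} finds such subsets by a graph algorithm.
Since there are many candidates, one would like to know which of them give a powerful test.

\citet{Krieger} studied the power for balanced designs that contain the mirror image of each assignment.
They wrote the test statistics in terms of one common normal factor and independent normal errors.
\citet[Theorem 4]{YS} adapted this method to an arbitrary treated proportion and obtained a one-dimensional integral for the average power, on which they based their rule for selecting bicliques.
Theirs is the only proof of that theorem known to us.

In this paper, we prove the theorem in a simpler way.
The test sees only differences between statistics, and the difference for two assignments involves only the units on which they disagree.
Under the assumptions of the theorem, the number of these units is the same for all pairs, just as it is for disjoint treated groups.
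This reduces the problem directly to ranking independent variables.

The underlying principle is classical in communication theory.
In white Gaussian noise, the error probability of a signal set is unchanged by translation and rotation, so equidistant signals perform like orthogonal ones \citep[Chapter 4]{WJ}; see \citet{Nuttall} for equicorrelated signals.
This corresponds to a test that rejects only when the observed statistic is the largest.
In statistics, \citet[Theorem 8]{KH} showed that invariance tests with orthogonal test directions have the power of a Monte Carlo $Z$-test under normality.
Also, \citet[Section 2]{Krieger} examined the difference of two statistics and its variance, although their power calculation uses the common factor.
Our contribution is to show that these differences alone, with one count, give the whole theorem.

Section \ref{review} fixes the notation and recalls the existing proof.
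Section \ref{main} states the theorem, explains the new derivation, and gives bounds for unequal correlations.
Section \ref{conclusion} contains closing remarks.
Complete proofs are in the Appendix.

\section{Power of randomization tests by a common-factor approach: a review}
\label{review}

\subsection{Notation and assumptions}
We work in the setting of \citet[Section 3.1]{YS}.
There are $N$ units, and the assignment is drawn uniformly from a set $\Zbb = \{z^{(1)}, \dots, z^{(m)}\}$ of $m$ distinct vectors in $\{1, -1\}^N$.
Let $A_k = \{i : z^{(k)}_i = 1\}$ be the group treated by $z^{(k)}$.
The potential outcomes are
\begin{equation}
	Y(z) = \frac{\tau}{2} z + Y_0,
	\label{eq: model}
\end{equation}
with treatment effect $\tau \in \Rbb$ and base outcomes $Y_0 \in \Rbb^N$.
The statistic is
\[
	T(z, y) = \ave\{y_i : z_i = 1\} - \ave\{y_i : z_i = -1\}.
\]

Fix a level $\alpha \in (0,1)$ and put $r = \lfloor m\alpha \rfloor$.
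When $z^{(k)}$ is realized, the test rejects if $T(z^{(k)}, Y(z^{(k)}))$ exceeds the $\lceil m(1-\alpha) \rceil$th smallest of the $m$ values $T(z^{(l)}, Y(z^{(k)}))$.
Since $\lceil m(1-\alpha) \rceil = m - r$, it rejects exactly when at most $r-1$ indices $l \neq k$ satisfy
\begin{equation}
	T(z^{(l)}, Y(z^{(k)})) \geq T(z^{(k)}, Y(z^{(k)})).
	\label{eq: exceed}
\end{equation}
The \textit{average power} $\bar{\beta}(\tau; \Zbb)$ is the probability of rejection with respect to $Y_0$, averaged over $k = 1, \dots, m$.

\begin{ass}
\label{ass1}
The base outcomes $Y_{0,1}, \dots, Y_{0,N}$ are independent $N(\mu, \sigma^2)$ variables, where $\sigma > 0$.
\end{ass}

\begin{ass}
\label{ass2}
There are constants $p \in (0,1)$ and $\rho < 1$ such that
\begin{description}
	\item[(a)] $|A_k| = Np$ for all $k$;
	\item[(b)] $T(z^{(l)}, z^{(k)}/2) = \rho$ for all $k \neq l$.
\end{description}
\end{ass}

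\citet{YS} write $T(z, y) = \widetilde{z} \cdot y$ and state (b) in terms of the weight vectors $\widetilde{z}$.
They also require $\rho \geq 0$, which we do not.

\subsection{The existing derivation}
\label{existing}
The proof of \citet{YS} has four steps.
\begin{enumerate}
	\item A lemma evaluates the inner products $\widetilde{z^{(k)}} \cdot \widetilde{z^{(l)}}$.
	\item These give the covariance matrix of the $m$ statistics, which is equicorrelated.
	\item The standardized statistics are represented as $\sqrt{\rho}\, Z_0 + \sqrt{1-\rho}\, Z_l$, with independent standard normal $Z_0, \dots, Z_m$. This needs $\rho \geq 0$.
	\item The factor $Z_0$ cancels from each comparison, and conditioning on the variable of the realized assignment gives a binomial count.
\end{enumerate}
Thus the first three steps construct a common factor that has no effect on the test.

\section{Simplifying the power analysis}
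\label{main}

\subsection{Derivation of the power from distances}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.
Let $\Fbin(\,\cdot\,; n, t)$ be the distribution function of the binomial law with $n$ trials and success probability $t$, and define
\[
	\Pcal(\Theta, m; \alpha) = \int \Fbin\bigl(\lfloor m\alpha \rfloor - 1;\ m-1,\ \Phi(x - \Theta)\bigr) \phi(x)\, dx.
\]

\begin{thm}[\citet{YS} for $\rho \geq 0$]
\label{power}
In the model \eqref{eq: model}, Assumptions \ref{ass1} and \ref{ass2} imply
\[
	\bar{\beta}(\tau; \Zbb) = \Pcal(\Theta, m; \alpha), \qquad
	\Theta = \frac{\tau}{\sigma} \sqrt{Np(1-p)(1-\rho)}.
\]
\end{thm}

The following design shows where the formula comes from.

\begin{ex}[Disjoint groups]
\label{disjoint}
Let $A_1, \dots, A_m$ be disjoint sets of $d$ units each.
The test ranks the groups by their total outcomes.
These totals are independent with standard deviation $\sigma\sqrt{d}$, and treatment raises one of them by $\tau d$.
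Given that total, the number of groups above it is binomial, and the power is $\Pcal(\tau\sqrt{d}/\sigma, m; \alpha)$.
\end{ex}

In general, Assumption \ref{ass2} says that any assignment is obtained from any other by exchanging
\[
	d = Np(1-p)(1-\rho)
\]
treated units with $d$ controls.
In other words, all Hamming distances equal $2d$.
The difference of two group totals is then a sum of $d$ outcomes minus a sum of $d$ others, as in Example \ref{disjoint}.
For normal outcomes, the means and variances of these differences determine their joint law, so the power is the same as in the example.
Appendix \ref{proof main} gives the proof in full.

\subsection{Comparison of the derivations}
The count of exchanged units replaces steps 1 and 2 of Section \ref{existing}, and step 3 is no longer needed.
We keep the binomial count of step 4, which goes back to \citet{Krieger}.
The only fact about multivariate normal laws that we use is that they are determined by their means and covariances.

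The new derivation also explains the form of $\Theta$.
The parameters $N$, $p$ and $\rho$ enter through the single integer $d$, and $\Theta = \tau\sqrt{d}/\sigma$ is the standardized effect in a sample of size $d$.

Finally, the sign of $\rho$ plays no role.
Example \ref{disjoint} has $\rho = -p/(1-p) < 0$, so the design for which the formula is most evident lies outside the original statement.

\subsection{Validity of the formula for unequal distances}
Assumption \ref{ass2}(b) rarely holds exactly, and \citet{YS} studied departures from it by simulation.
Distances also give a rigorous bound in this case.
The next result is not used in the proof of Theorem \ref{power}.

\begin{prop}
\label{bounds}
Consider the model \eqref{eq: model} with $\tau \geq 0$ and $m \geq 2$, under Assumptions \ref{ass1} and \ref{ass2}(a).
Let $d_-$ and $d_+$ be the minimum and maximum of $d_{kl} = |A_k \setminus A_l|$ over $k \neq l$.
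Then
\[
	\Pcal\left(\frac{\tau}{\sigma}\sqrt{d_-},\, m; \alpha\right)
	\leq \bar{\beta}(\tau; \Zbb) \leq
	\Pcal\left(\frac{\tau}{\sigma}\sqrt{d_+},\, m; \alpha\right).
\]
\end{prop}

The two bounds coincide under Assumption \ref{ass2}(b).
The proof extends the likelihood-ratio formula of \citet{Balakrishnan} from the largest statistic to the $r$ largest, and then applies a standard Gaussian comparison.

\section{Conclusion}
\label{conclusion}
We derived the power formula of \citet{YS} by counting the units exchanged between two assignments.
The argument removes the inner-product lemma, the common factor and the condition $\rho \geq 0$.
We also bounded the power of any design with a fixed number of treated units in terms of its smallest and largest distances.

Two questions are left for further study.
First, if the number of treated units varies, units on which two assignments agree no longer cancel, and our argument does not apply.
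Second, the bounds can be far apart when a few pairs of assignments are unusually close or distant.
Bounds that use all the distances would be a better guide to selecting bicliques.

\appendix

\section{Proofs}

\subsection{Proof of the theorem}
\label{proof main}

\begin{proof}[Proof of Theorem \ref{power}]
Fix the realized assignment $z^{(k)}$, and put $q = Np(1-p)$, $d = q(1-\rho)$ and $S_l = \sum_{i \in A_l} Y_{0,i}$.
The weights of a treated unit and a control in $T$ differ by $\frac{1}{Np} + \frac{1}{N(1-p)} = \frac{1}{q}$, so for $j \neq l$,
\begin{equation}
	q \left\{ T(z^{(j)}, y) - T(z^{(l)}, y) \right\}
	= \sum_{i \in A_j \setminus A_l} y_i - \sum_{i \in A_l \setminus A_j} y_i.
	\label{eq: swap}
\end{equation}
The two sums have equally many terms, and taking $y = z^{(j)}/2$ shows that this number is $q(1-\rho) = d$.
Taking $j = k$ and $y = Y(z^{(k)})$ then shows that \eqref{eq: exceed} is the event $S_l - S_k \geq \tau d$.

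For $j \neq l$, the difference $S_l - S_j$ is a sum of $d$ base outcomes minus a sum of $d$ others, so it has mean $0$ and variance $2d\sigma^2$.
The same is true of $\sigma\sqrt{d}\,(X_j - X_l)$, where $X_1, \dots, X_m$ are independent $N(0,1)$ variables.
Since $2\Cov[U, U'] = \Var[U] + \Var[U'] - \Var[U - U']$, the normal vectors
\[
	(S_l - S_k)_{l \neq k} \quad \text{and} \quad \bigl(\sigma\sqrt{d}\,(X_k - X_l)\bigr)_{l \neq k}
\]
have the same law.

As $\Theta = \tau\sqrt{d}/\sigma$, the rejection probability is therefore the probability that at most $r-1$ indices $l \neq k$ satisfy $X_l \leq X_k - \Theta$.
Given $X_k = x$, the number of such indices is binomial with parameters $m-1$ and $\Phi(x - \Theta)$.
Integrating over $x$ gives $\Pcal(\Theta, m; \alpha)$ for every $k$.
\end{proof}

\subsection{Proof of the proposition}

\begin{proof}[Proof of Proposition \ref{bounds}]
Put $n = Np$ and $\theta = \tau/\sigma$.
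Let $R_k$ be the set of $w \in \Rbb^m$ such that $w_l \geq w_k$ for at most $r-1$ indices $l \neq k$.
For a covariance matrix $C$ with diagonal entries $n$ and off-diagonal entries less than $n$, define
\[
	B(C) = \frac{1}{m} \sum_{k=1}^{m} P(W + \theta C e_k \in R_k), \qquad W \sim N_m(0, C),
\]
where $e_k$ is the $k$th coordinate vector.
The comparisons in the $k$th term are $W_l - W_k \geq \theta(n - C_{kl})$.

The vector with coordinates $(S_l - n\mu)/\sigma$ has covariances $C^0_{kl} = |A_k \cap A_l| = n - d_{kl}$.
Identity \eqref{eq: swap} needs only Assumption \ref{ass2}(a), and it turns \eqref{eq: exceed} into $S_l - S_k \geq \tau d_{kl}$.
Hence $B(C^0) = \bar{\beta}(\tau; \Zbb)$.
Next, let $C^{\pm}$ have diagonal entries $n$ and off-diagonal entries $n - d_{\pm}$.
These are covariance matrices because $0 < d_{\pm} \leq n$.
Under $C^{\pm}$, the difference of any two distinct coordinates has variance $2d_{\pm}$, so the last two paragraphs of the preceding proof give $B(C^{\pm}) = \Pcal(\theta\sqrt{d_{\pm}}, m; \alpha)$.
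Since $C^+ \leq C^0 \leq C^-$ entrywise, it remains to show that $B$ is non-increasing in this order.

Reweighting the law of $W$ by $\exp(\theta W_k - n\theta^2/2)$ gives the law of $W + \theta C e_k$, as their moment generating functions show.
The coordinates of $W$ are almost surely distinct and $\theta \geq 0$, so
\[
	B(C) = \frac{e^{-n\theta^2/2}}{m}\, \Exp\left[ \sum_{k=1}^{m} e^{\theta W_k} \ind\{W \in R_k\} \right]
	= \frac{e^{-n\theta^2/2}}{m}\, \Exp[h(W)],
\]
where $h(w)$ is the sum of the $r$ largest of $e^{\theta w_1}, \dots, e^{\theta w_m}$.
This function is continuous, grows at most exponentially, and satisfies
\[
	h(w) = \int_0^{\infty} \min\{r, s_t(w)\}\, dt, \qquad s_t(w) = |\{k : e^{\theta w_k} > t\}|.
\]
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.
The numbers $s_t(w)$ and $s_t(w')$ lie between $s_t(w \wedge w')$ and $s_t(w \vee w')$, and the two pairs have the same sum.
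Concavity of $s \mapsto \min\{r, s\}$ therefore gives
\begin{equation}
	h(w \vee w') + h(w \wedge w') \leq h(w) + h(w') \qquad (w, w' \in \Rbb^m).
	\label{eq: submodular}
\end{equation}
Lemma \ref{comparison} now shows that $B$ is non-increasing.
\end{proof}

\subsection{Lemma}
The following known form of the inequality of \citet{Slepian} is used only for Proposition \ref{bounds}.
We include its usual proof.

\begin{lem}[see \citet{MS}]
\label{comparison}
Let $W \sim N_m(0, C)$ and $W' \sim N_m(0, C')$, where $C$ and $C'$ have the same diagonal and $C \leq C'$ entrywise.
If $h$ is continuous, grows at most exponentially and satisfies \eqref{eq: submodular}, then $\Exp[h(W)] \geq \Exp[h(W')]$.
\end{lem}

\begin{proof}
Convolution with a smooth, compactly supported probability density preserves \eqref{eq: submodular}.
By dominated convergence, we may thus assume that $h$ is smooth, with derivatives of at most exponential growth.
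Then \eqref{eq: submodular} gives $\partial_k \partial_l h \leq 0$ for $k \neq l$.
Take $W$ and $W'$ independent and put $W(t) = \sqrt{1-t}\, W + \sqrt{t}\, W'$.
For $0 < t < 1$, Gaussian integration by parts yields
\[
	\frac{d}{dt} \Exp[h(W(t))] = \frac{1}{2} \sum_{k \neq l} (C'_{kl} - C_{kl})\, \Exp[\partial_k \partial_l h(W(t))] \leq 0. \qedhere
\]
\end{proof}

\end{document}
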